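\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bL}{\mathbf{L}}

\begin{document}

\title{A Short Convergence Proof for Nonsmooth Resource Allocation on Weight-Balanced Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the continuous-time algorithm of Nian, Li and Liu for resource allocation with nonsmooth costs and convex local constraints over strongly connected, weight-balanced digraphs. Its convergence is derived from one inequality between two trajectories. Comparing a trajectory with an equilibrium and with its own time shift yields an integral bound. Asymptotic convergence in the nonsmooth case and exponential convergence in the smooth case each follow from this bound in a few lines. No invariance principle, orthogonal change of coordinates or second Lyapunov function is needed. The argument shows that the whole state has a limit even when the Lagrange multiplier is not unique, and it covers a strictly larger range of gains. Two examples illustrate these points.
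\end{abstract}

\section{Introduction}

In distributed resource allocation, a network of agents divides a fixed resource so as to minimize the sum of private costs, and each agent communicates only with its neighbors. Economic dispatch in power systems is a typical instance. There the costs may have kinks, the outputs are constrained, and the links may be one-way.

Several continuous-time algorithms address these features. In \cite{Yi}, projected dynamics were introduced for smooth costs on undirected graphs, and in \cite{Deng}, nonsmooth costs on weight-balanced digraphs were treated. In \cite{NLL}, Nian, Li and Liu proposed the algorithm studied here. Their main theorem states that its trajectories converge to an equilibrium whose decision component is optimal. Their second theorem gives exponential convergence for smooth costs without local constraints. The first proof characterizes the equilibria, splits the system by an orthogonal transformation, estimates a set-valued Lie derivative and applies a set-valued LaSalle principle. The second constructs another Lyapunov function, with a cross term, under stronger gain conditions. In \cite{NLL2}, the first method is also applied to a variant with projected output feedback.

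Our starting point is the theory of monotone flows \cite{Brezis,Bruck,PS}, in which one compares two arbitrary trajectories. This viewpoint was applied to saddle-point dynamics in \cite{Goebel}; see also \cite{HOBD}. The algorithm of \cite{NLL} contains nonsymmetric Laplacian terms and is not given in saddle-point form, but the comparison can be made directly. The contributions are as follows.
\begin{enumerate}
\item We give a short proof of \cite[Theorem 1]{NLL} that uses only textbook convex analysis and Fatou's lemma. It includes the convergence of the average multiplier, which that theorem asserts but for which its proof records only boundedness.
\item We deduce \cite[Theorem 2]{NLL} from the same estimate, with no further Lyapunov computation.
\item Both results are proved under one lower bound on the ratio of two gains. This bound is weaker than either set of conditions in \cite{NLL}, and it does not involve the Lipschitz constant of the gradients.
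\end{enumerate}

The individual devices are known. Our quadratic function is the first Lyapunov function of \cite{NLL} with one weight changed. The time shift is the classical way to bound the speed of a monotone flow \cite{Brezis}, \cite[Proposition 8]{PS}; here we retain its dissipation term. The passage from a cluster point to a limit is Opial's argument \cite{Opial}. The passage from an integral bound to exponential decay goes back to Datko \cite{Datko}; see \cite{TPL} for nonlinear systems. Each of these steps is proved below.

Section \ref{sec:pre} fixes the setting, and Section \ref{sec:main} contains the proofs. Section \ref{sec:ex} gives two examples, and Section \ref{sec:con} concludes.

\textsl{Notations:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\otimes$ is the Kronecker product. The all-ones vector is $1_N$. For $y_1,\dots,y_N\in\R^n$, the stacked vector is written $y\in\R^{Nn}$. Relative interior is denoted by $\operatorname{ri}$. The function $\iota_S$ equals $0$ on $S$ and $+\infty$ elsewhere.

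\section{Preliminaries and Formulation}\label{sec:pre}

\subsection{Graph Theory}

Let $\mathcal G$ be a digraph on $N\ge2$ nodes with weights $a_{ij}\ge0$. Its Laplacian $L$ is given by $(Lu)_i=\sum_j a_{ij}(u_i-u_j)$. The digraph is weight-balanced if $\sum_j a_{ij}=\sum_j a_{ji}$ for every $i$. Put $\bL=L\otimes I_n$, $\ell=\|L\|$, and
\[
H=\Big\{y\in\R^{Nn}:\sum_{i}y_i=0\Big\}.
\]
Then $H^\perp=\{1_N\otimes\nu:\nu\in\R^n\}$. Let $P$ be the orthogonal projection onto $H$.

Suppose that $\mathcal G$ is weight-balanced and strongly connected. Then $\bL$ vanishes on $H^\perp$, its range lies in $H$, and
\begin{equation}\label{eq:gap}
y^T\bL y=\frac12\sum_{i,j}a_{ij}\|y_i-y_j\|^2\ge\lambda\|Py\|^2 .
\end{equation}
Here $\lambda>0$ is the second smallest eigenvalue of $(L+L^T)/2$, written $\hat\lambda_2$ in \cite{NLL}.

\subsection{Convex Analysis and Projection}

We write $\partial g$ for the subdifferential of a convex function $g$. For a closed convex set $S$ and $u\in S$, the normal cone is $\mathcal N_S(u)=\partial\iota_S(u)$, and the tangent cone $T_S(u)$ is its polar. The differentiated projection $\Pi_S(u,v)$ is the point of $T_S(u)$ nearest to $v$. The following standard facts will be used.
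\begin{itemize}
\item[(a)] If $g_1,g_2$ are proper convex functions and the relative interiors of their domains meet, then $\partial(g_1+g_2)=\partial g_1+\partial g_2$ \cite[Theorem 23.8]{Rock}.
\item[(b)] The subdifferential of a proper lower semicontinuous convex function has a closed graph \cite[Theorem 24.4]{Rock}.
\item[(c)] One has $p=\Pi_S(u,v)$ if and only if $p\in T_S(u)$, $v-p\in\mathcal N_S(u)$ and $p^T(v-p)=0$ \cite{Moreau}.
\end{itemize}

\subsection{Problem Formulation}

Agent $i$ holds a resource $d_i\in\R^n$, a closed convex set $\Omega_i\subset\R^n$ and a possibly nonsmooth cost $f_i$. We take $f_i$ to be finite and convex on an open convex set containing $\Omega_i$, so that $\partial f_i$ has nonempty compact values on $\Omega_i$, as in \cite{NLL}. With $\Omega=\Omega_1\times\dots\times\Omega_N$, the problem is
\begin{equation}\label{eq:prob}
\min_{x\in\Omega}\ f(x)=\sum_i f_i(x_i)\quad\text{s.t.}\quad\sum_i x_i=\sum_i d_i .
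\end{equation}
The assumptions are those of \cite{NLL}.

\begin{assumption}\label{as:1}
$\mathcal G$ is weight-balanced and strongly connected.
\end{assumption}

\begin{assumption}\label{as:2}
Some $x\in\operatorname{ri}\Omega$ satisfies $\sum_i x_i=\sum_i d_i$.
\end{assumption}

\begin{assumption}\label{as:3}
Each $f_i$ is $\omega$-strongly convex on $\Omega_i$, where $\omega>0$. That is, $(u-u')^T(g-g')\ge\omega\|u-u'\|^2$ whenever $u,u'\in\Omega_i$, $g\in\partial f_i(u)$ and $g'\in\partial f_i(u')$.
\end{assumption}

Set $F=f+\iota_\Omega$, which is proper, lower semicontinuous and strongly convex. By (a), $\partial F=\partial f+\mathcal N_\Omega$. Since normal cones are monotone,
\begin{equation}\label{eq:mono}
(x-x')^T(g-g')\ge\omega\|x-x'\|^2
\end{equation}
for all $g\in\partial F(x)$ and $g'\in\partial F(x')$.

\section{Main Results}\label{sec:main}

Section \ref{sec:alg} recalls the algorithm and states the gain condition. Section \ref{sec:conv} proves the two convergence theorems.

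\subsection{The Distributed Algorithm}\label{sec:alg}

In stacked form, the algorithm of \cite{NLL} is
\begin{equation}\label{eq:alg}
\begin{cases}
\dot x\in\Pi_\Omega(x,\mu-\partial f(x)),\\
\dot\mu=k_1(\eta-x+d)-k_2\bL\mu,\\
\dot\eta=-k_3\bL(\eta-x+d),
\end{cases}
\end{equation}
with $x(0)\in\Omega$ and $\sum_i\eta_i(0)=0$. By a \emph{trajectory} we mean a locally absolutely continuous map $z=(x,\mu,\eta)$ on $[0,\infty)$, initialized in this way, that satisfies \eqref{eq:alg} almost everywhere. Fact (c) and the inclusion $\dot\eta\in H$ give
\begin{equation}\label{eq:incl}
\mu-\dot x\in\partial F(x)\ \text{ a.e.},\qquad \eta(t)\in H\ \text{ for all }t .
\end{equation}
In particular, $z(\cdot+h)$ is again a trajectory for every $h>0$.

We assume that
\begin{equation}\label{eq:gain}
k_1,k_2,k_3>0,\qquad 4\omega\lambda^3k_2>\ell^2k_1 .
\end{equation}

\begin{remark}\label{rem:gain}
Theorem 1 of \cite{NLL} assumes
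\begin{equation}\label{eq:old}
k_1>\frac{\ell^2}{\lambda\omega},\qquad k_2>\frac{k_1^2}{\lambda^2},\qquad k_3>0 .
\end{equation}
These conditions give $\omega\lambda^3k_2>\omega\lambda k_1^2>\ell^2k_1$, and hence \eqref{eq:gain}. Theorem 2 of \cite{NLL} raises the lower bound on $k_1$ to
\[
\max\Big\{\frac{\ell^2(\omega+1)}{\lambda\omega^2}+\frac{\theta^2}{2\omega},\,1\Big\},
\]
where $\theta$ is the Lipschitz constant of the gradients. Its gains therefore satisfy \eqref{eq:gain} too.
\end{remark}

\begin{remark}
The proofs below apply to any trajectory and use no existence theorem. Existence is nevertheless standard. If $\Phi$ is proper, lower semicontinuous and convex and $B$ is Lipschitz, then $\dot z\in B(z)-\partial\Phi(z)$ has a solution on $[0,\infty)$ from every point where $\partial\Phi\ne\emptyset$ \cite[Chapter III]{Brezis}. Take $\Phi(z)=F(x)$ and let $B$ collect the affine terms of \eqref{eq:alg}. Almost everywhere, $\dot x=\mu-g-w$ with $g\in\partial f(x)$ and $w\in\mathcal N_\Omega(x)$. Also $\pm\dot x\in T_\Omega(x)$, because $x$ stays in $\Omega$. Thus $w^T\dot x=0$, and (c) gives \eqref{eq:alg}. Uniqueness follows from Lemma \ref{lem:two}.
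\end{remark}

\subsection{Convergence Analysis}\label{sec:conv}

Assumptions \ref{as:1}--\ref{as:3} and condition \eqref{eq:gain} are in force in the three lemmas below. We begin by exhibiting equilibria.

\begin{lemma}\label{lem:eq}
Problem \eqref{eq:prob} has a unique solution $x^*$, and the set $\mathcal M=\partial F(x^*)\cap H^\perp$ is nonempty. For each $\mu^*\in\mathcal M$, the point $z^*=(x^*,\mu^*,x^*-d)$ is a constant trajectory.
\end{lemma}

\begin{proof}
Being lower semicontinuous and strongly convex, $F$ has a unique minimizer $x^*$ on the affine set $d+H$. By Assumption \ref{as:2} and (a), $0\in\partial F(x^*)+H^\perp$, so $\mathcal M\ne\emptyset$.

If $\mu^*\in\mathcal M$, then $\mu^*-g\in\mathcal N_\Omega(x^*)$ for some $g\in\partial f(x^*)$, and $\Pi_\Omega(x^*,\mu^*-g)=0$ by (c). The other two right-hand sides of \eqref{eq:alg} vanish at $z^*$ because $\bL\mu^*=0$. Finally, $x^*-d\in H$.
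\end{proof}

Put $\gamma=2\omega\lambda/\ell^2$ and define the quadratic forms
\begin{align*}
V(z)&=\frac12\|x\|^2+\frac1{2k_1}\|\mu\|^2+\frac{\gamma}{2k_3}\|\eta\|^2,\\
W(z)&=\|x\|^2+\|P\mu\|^2+\|\eta\|^2 .
\end{align*}
The next lemma is the only Lyapunov computation we need.

\begin{lemma}\label{lem:two}
There is $\delta>0$ such that the difference $\bar z$ of any two trajectories satisfies
\begin{equation}\label{eq:two}
\frac{d}{dt}V(\bar z)\le-\delta\,W(\bar z)\quad\text{a.e.}
\end{equation}
In particular, $V(\bar z(t))$ is nonincreasing.
\end{lemma}

\begin{proof}
Write $a=\|\bar x\|$, $b=\|P\bar\mu\|$ and $c=\|\bar\eta\|$. Since $\bar\eta\in H$, we have $P\bar\eta=\bar\eta$ and $\bar\mu^T\bar\eta\le bc$. Hence \eqref{eq:gap} and \eqref{eq:mono}--\eqref{eq:incl} give
\begin{align*}
\bar x^T\dot{\bar x}&\le\bar x^T\bar\mu-\omega a^2,\\
\frac1{k_1}\bar\mu^T\dot{\bar\mu}&\le-\bar x^T\bar\mu+bc-\frac{k_2\lambda}{k_1}b^2,\\
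\frac{\gamma}{k_3}\bar\eta^T\dot{\bar\eta}&\le\gamma\ell ac-\gamma\lambda c^2 .
\end{align*}
Adding these and inserting the value of $\gamma$ shows that $\frac{d}{dt}V(\bar z)\le-Q$, where
\[
Q=\omega\Big(a-\frac\lambda\ell c\Big)^2+\Big[\frac{\omega\lambda^2}{\ell^2}c^2-bc+\frac{k_2\lambda}{k_1}b^2\Big].
\]
By \eqref{eq:gain}, the bracket has negative discriminant. So $Q$ is a positive definite form in $(a,b,c)$, and we take $\delta$ to be its least eigenvalue.
\end{proof}

Fix a trajectory $z$ and a point $z^*$ from Lemma \ref{lem:eq}, and let
\[
E(t)=W(z(t)-z^*)+\|\dot x(t)\|^2 .
\]

\begin{lemma}\label{lem:int}
If $z$ has a right derivative $\dot z(s)$ at $s\ge0$, then
\begin{equation}\label{eq:int}
\delta\int_s^\infty E(t)\,dt\le V(z(s)-z^*)+V(\dot z(s)).
\end{equation}
\end{lemma}

\begin{proof}
Integrating \eqref{eq:two} gives $\delta\int_s^\infty W(\bar z)\,dt\le V(\bar z(s))$. The choice $\bar z=z-z^*$ bounds the first term of $E$. The choice $\bar z=z(\cdot+h)-z$ gives, after division by $h^2$,
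\[
\delta\!\int_s^\infty\Big\|\frac{x(t+h)-x(t)}h\Big\|^2dt\le V\Big(\frac{z(s+h)-z(s)}h\Big).
\]
Letting $h\downarrow0$ and applying Fatou's lemma bounds the second term.
\end{proof}

We can now prove the main theorem. By Remark \ref{rem:gain}, it contains \cite[Theorem 1]{NLL}.

\begin{theorem}\label{th:1}
Under Assumptions \ref{as:1}--\ref{as:3} and condition \eqref{eq:gain}, every trajectory of \eqref{eq:alg} converges to an equilibrium $(x^*,\mu^\infty,x^*-d)$ with $\mu^\infty\in\mathcal M$. In particular, $x(t)$ tends to the solution of \eqref{eq:prob}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:two}, $V(z(t)-z^*)$ is nonincreasing, so $z$ is bounded. Since $z$ is differentiable almost everywhere, Lemma \ref{lem:int} shows that $E$ is integrable on some half-line. We can therefore choose times $t_j\to\infty$ at which \eqref{eq:incl} holds, such that $E(t_j)\to0$ and $\mu(t_j)$ has a limit $\mu^\infty$.

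From $E(t_j)\to0$ we read off
\[
z(t_j)\to z^\infty:=(x^*,\mu^\infty,x^*-d),
\]
together with $P\mu^\infty=0$ and $\dot x(t_j)\to0$. By (b), the inclusion $\mu(t_j)-\dot x(t_j)\in\partial F(x(t_j))$ passes to the limit. Thus $\mu^\infty\in\mathcal M$, and $z^\infty$ is a constant trajectory by Lemma \ref{lem:eq}.

By Lemma \ref{lem:two} again, $V(z(t)-z^\infty)$ is nonincreasing. It tends to zero along $t_j$, so $z(t)\to z^\infty$.
\end{proof}

When the costs are differentiable and $\Omega=\R^{Nn}$, the first line of \eqref{eq:alg} reads $\dot x=\mu-\nabla f(x)$. This is the second algorithm of \cite{NLL}, and the following result contains \cite[Theorem 2]{NLL}.

\begin{theorem}\label{th:2}
In the setting of Theorem \ref{th:1}, let $\Omega=\R^{Nn}$ and let each $f_i$ have a $\theta$-Lipschitz gradient. Put $z^*=(x^*,\nabla f(x^*),x^*-d)$. There is $C>0$ such that every trajectory satisfies
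\[
V(z(t)-z^*)\le 2^{\,1-t/(2C)}\,V(z(0)-z^*),\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
Here $\mathcal M=\{\nabla f(x^*)\}$. Let $v(t)=V(z(t)-z^*)$. The vector field of \eqref{eq:alg} is globally Lipschitz and vanishes at $z^*$. Hence $z$ is continuously differentiable, and $V(\dot z)\le C_1v$ with $C_1$ independent of the trajectory. Moreover,
\[
\|\mu-\nabla f(x^*)\|\le\|\dot x\|+\theta\|x-x^*\|,
\]
so $v\le C_2E$ with $C_2=\max\{\frac12+\frac{\theta^2}{k_1},\frac1{k_1},\frac\gamma{2k_3}\}$.

Put $C=C_2(1+C_1)/\delta$. Since $v$ is nonincreasing, \eqref{eq:int} gives, for every $s\ge0$,
\[
2C\,v(s+2C)\le\int_s^\infty v(t)\,dt\le C\,v(s).
\]
Thus $v$ is at least halved over each interval of length $2C$, which proves the bound.
\end{proof}

\begin{remark}
The form $W$ does not see the average of the multipliers. This is why \cite{NLL} turns to an invariance principle in its first proof and to a cross term in its second. The time shift replaces both: it controls $\dot x$, and the multiplier is then recovered from $\mu\in\dot x+\partial F(x)$. We have not tried to optimize the constant $C$.
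\end{remark}

\section{Examples}\label{sec:ex}

Both examples can be checked by hand. In each, $n=1$, $\Omega_i=\R$ and $d_i=0$.

\textbf{Example 1:} Let $f_i(u)=\frac12u^2+|u|$. Then $x^*=0$ and $\mathcal M=\{\nu1_N:|\nu|\le1\}$. There is a segment of equilibria, so the limit in Theorem \ref{th:1} must depend on the initial state. The proof in \cite{NLL} ends with convergence to the set $\{z:W(z-z^*)=0\}$, which here is the entire line $\{(0,\nu1_N,0):\nu\in\R\}$. That suffices for $x(t)\to x^*$, but convergence of the state to one point needs a further argument (compare \cite[Remark 6]{HOBD}). The proof of Theorem \ref{th:1} supplies it.

\textbf{Example 2:} Take the directed six-node ring used in \cite{NLL}, with unit weights, and let $f_i(u)=\frac12u^2$. Then $\lambda=\frac12$, $\ell=2$ and $\omega=1$. Condition \eqref{eq:old} requires $k_1>8$ and $k_2>4k_1^2>256$. Condition \eqref{eq:gain} requires only $k_2>8k_1$, so $k_1=1$, $k_2=9$ is allowed.

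Some lower bound on $k_2/k_1$ is unavoidable if $k_3>0$ is to remain arbitrary. On the eigenspace of $L$ with eigenvalue $\sigma=e^{\mathrm i\pi/3}$, which is orthogonal to $1_N$, system \eqref{eq:alg} has the characteristic equation
\[
(s+1)(s+k_2\sigma)(s+k_3\sigma)+k_1s=0 .
\]
For $k_3=0$, the root $s=0$ is simple. For small $k_3$ it moves to $s=-k_2k_3\sigma^2/(k_1+k_2\sigma)+O(k_3^2)$, so
\[
\operatorname{Re}s=\frac{k_2k_3(k_1-k_2)}{2|k_1+k_2\sigma|^2}+O(k_3^2).
\]
The algorithm is therefore unstable when $k_2<k_1$ and $k_3$ is small enough.

\section{Conclusion}\label{sec:con}

Both convergence theorems for the algorithm of \cite{NLL} follow from one dissipation inequality, applied to a trajectory paired with an equilibrium and with its own time shift. The proof gives convergence of the full state and requires only a lower bound on $k_2/k_1$. The best such bound for a given digraph remains to be determined.

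\end{document}
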